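# Limits of SimiSketch: How Many Linear Counters Its Estimators Need

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimiSketch estimates the Jaccard similarity of two streamed multisets by comparing their counters position by position. We ask how much can be gained by keeping its estimators and redesigning the counters.

For its Count-Min (CM) estimator we allow every random nonnegative linear map. With $n$ distinct items and a sufficiently small constant failure probability, there is a sharp threshold. Each fixed additive error below $\sqrt5-2$ needs $\Theta(n)$ counters, in any number of arrays, while each fixed error above it can be reached with $O(\sqrt n)$ counters. For a single array, we reduce general error guarantees to a scalar recursion that gives the optimal width outside boundary cases. In particular, approximating the Jaccard distance within a fixed non-integer factor $\alpha>1$ takes $\Theta(n^{1/\lfloor\alpha\rfloor})$ counters.

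For the two signed estimators of SimiSketch we allow arbitrary real linear counters with nonnegative linear weights. We show that a bias below a (very small) absolute constant still needs $\Omega(n)$ counters per array. All lower bounds concern these estimators, not general streaming algorithms.

## 1 INTRODUCTION

### 1.1 Background and Motivation

A simple way to compare two large multisets is to hash both into a short array of counters and report the Jaccard similarity of the arrays. This is the CM version of SimiSketch, proposed by Dong et al. [1]. The summary is linear, so it supports insertions, deletions and sums. It is also a weighted set itself, so any procedure written for Jaccard similarity can run on it unchanged.

The difficulty is collisions. The error bound in [1, Theorem 3.5] applies when no two significant items collide, which requires a width quadratic in their number. To reduce the effect of collisions, Dong et al. add random signs, obtaining their count version and their formal version.

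Many other changes are possible. One can subsample items, give them random weights, spread each over several counters, or correlate all of these choices. We study the best result that any such linear design can give.

### 1.2 Our Results

Let $n$ bound the number of distinct items. In the CM rows below, the accuracy parameter is fixed. The upper bounds hold for every fixed failure probability $\delta>0$, and the lower bounds hold once $\delta$ is small enough in terms of the accuracy.

| Estimator | Guarantee | Optimal number of counters |
|---|---|---|
| CM, any number of arrays | additive error $0<\varepsilon<\sqrt5-2$ | $\Theta(n)$ |
| CM, one array | additive error $\varepsilon_{K-1}<\varepsilon<\varepsilon_K$ | $\Theta(n^{1/K})$ |
| CM, one array | distance within a non-integer factor $\alpha>1$ | $\Theta(n^{1/\lfloor\alpha\rfloor})$ |
| Count or formal, any number of arrays | bias below an absolute constant | $\Omega(n)$ per array |

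Here $\varepsilon_0=0$, $\varepsilon_1=\sqrt5-2\approx0.236$, $\varepsilon_2\approx0.354$, and $\varepsilon_K\to1$.

The single-array results follow from one principle. A nonnegative matrix has a fixed budget of column mass. To resolve differences spread over many items, it must place part of this budget on a few heavy columns. The mass it has placed on lighter columns then creates false overlap, which raises the price of the next scale. We compute the exact price of each scale. If the budget covers $K$ scales but not $K+1$, the optimal width is $\Theta(n^{1/K})$.

Section 2 defines the model and reviews earlier work. Section 3 gives the construction and the lower bounds. Section 4 evaluates them for additive and multiplicative error.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Problem Statement

A multiset is a nonnegative integer vector indexed by a finite universe. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf 1$ for the all-ones vector. The operations $\wedge$ (minimum), $\vee$ (maximum), $|x|$ and $x^\pm$ act entrywise. The Jaccard similarity is
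$$J(a,b)=\frac{\|a\wedge b\|}{\|a\vee b\|},$$
and the Jaccard distance is $1-J$.

Inputs are pairs of nonempty multisets with at most $n$ distinct items in total, chosen independently of the sketch. Our upper bounds hold for every universe, and our lower bounds hold already for a universe of size $n$. All estimators below are invariant under a common scaling of $a$ and $b$, so we may use rational inputs.

A **tolerance** is a pair of continuous functions $\mathrm{lo},\mathrm{hi}:[0,1]\to[0,1]$ with $\mathrm{lo}(t)\le t\le\mathrm{hi}(t)$ and $\mathrm{hi}(0)>0$. An estimator $\hat J$ *meets it with failure probability $\delta$* if, for every input,
$$\Pr[\mathrm{lo}(J)\le\hat J\le\mathrm{hi}(J)]\ge1-\delta .$$

### 2.2 Existing Solutions

*2.2.1 Comparing hashed counters.* Anceaume and Busnel [2] evaluate distances between streams directly on their sketches. In cheminformatics the same hashing is called folding. Tripp [3] shows that its Jaccard bias grows linearly with the number of features, and avoids this bias through an encoding that is not linear in the counts. These works, like [1], study particular maps.

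*2.2.2 Other estimators.* The similarity is determined by $\|a\|$, $\|b\|$ and $\|a-b\|$. Indyk's median estimator [4] therefore gives additive error $\varepsilon$, with constant probability, from $O(\varepsilon^{-2})$ counters. Our lower bounds measure the cost of the position-by-position estimators of [1].

*2.2.3 Embeddings of $\ell_1$.* Hashing at several sampling rates is the basis of the sketches of Verbin and Zhang [5] and Clarkson and Woodruff [6]. Munteanu, Omlor and Woodruff [7] use an unsigned variant. Li, Woodruff and Yasuda [8] shift the sampling rates randomly. Our construction uses all of these ideas. Its new ingredient is the choice of level weights.

With signed matrices, [8] preserves the norm of a fixed vector in a dimension independent of $n$. For the entrywise norm of $d\times d$ matrices sketched to $l$ rows, it proves a nearly tight distortion bound $\Omega(\log d/\log l)$. Wang and Woodruff [9] prove lower bounds by testing the distribution of column norms with random sparse vectors, and we borrow that idea. These bounds concern different problems and hide constant factors in the distortion. In our problem such factors determine the exponent of $n$.

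### 2.3 Sketching Algorithms

*2.3.1 The CM estimator.* An **array** of width $l$ is a random nonnegative matrix $P$ with $l$ rows, one per counter. It reports
$$\hat J=J(Pa,Pb),$$
where $0/0$ counts as a failure. Several arrays report the minimum of their estimates. In [1], each column of $P$ has a single 1 in a random position.

Put $z=a\wedge b$ and $x=a-b$. Then $J=\|z\|/(\|z\|+\|x\|)$, and
$$\hat J=\frac{I}{I+\|Px\|},\qquad I=\|Pz\|+\mathrm{ov}(x),\tag{1}$$
where the *false overlap* is
$$\mathrm{ov}(x)=\|Px^+\wedge Px^-\|=\tfrac12\big(\|P|x|\,\|-\|Px\|\big).\tag{2}$$
The false overlap cannot increase if we zero some entries of $x$ or shrink some columns of $P$.

*2.3.2 The count and formal estimators.* An array now consists of a nonnegative matrix $P$ and a real matrix $S$, each with $l$ rows. Let $\varphi(u,v)=\min(|u|,|v|)/\max(|u|,|v|)$ if $uv>0$, and $\varphi(u,v)=0$ otherwise. The array reports
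$$F(a,b)=\sum_{j=1}^l\frac{(Pa\vee Pb)_j}{\|Pa\vee Pb\|}\,\varphi\big((Sa)_j,(Sb)_j\big),\tag{3}$$
or 0 if the denominator vanishes. Several arrays report their average.

The formal version of [1] takes $P$ to be a Count-Min matrix and $S$ its randomly signed copy. The count version is the case in which all entries of $P$ equal 1. We allow any joint distribution of all the matrices.

## 3 THE LIMITS OF SIMISKETCH

Fix a tolerance. For $0\le t<1$ define
$$\kappa(t)=\frac{1-\mathrm{hi}(t)}{\mathrm{hi}(t)},\qquad \nu(t)=\frac{\mathrm{lo}(t)}{1-\mathrm{lo}(t)},$$
and let $\kappa^*=\sup\kappa<\infty$. By (1), a defined CM estimate on an input of similarity $t<1$ is within tolerance exactly when
$$\|Px\|\ge\kappa(t)\,I\quad\text{and}\quad I\ge\nu(t)\,\|Px\|.\tag{4}$$
Set
$$\beta=\sup_{0<t<1}\nu(t)\frac{1-t}{t},\qquad g(s)=\sup_{0\le t<1}\kappa(t)\Big(\frac t{1-t}+\frac s2\Big).$$
Both $\beta$ and $g(0)$ lie in $[0,1]$. The function $g$ is nondecreasing and $(\kappa^*/2)$-Lipschitz. By continuity, both suprema may be taken over rational $t\in(0,1)$. The recursion that governs the width is
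$$s_1=\max\{\beta,g(0)\},\qquad s_{h+1}=s_h+g(s_h).\tag{5}$$

### 3.1 The CM Version: A Construction

Fix $K\ge1$ and positive weights $\lambda_0,\dots,\lambda_{K-1}$. Write $\Lambda_h=\sum_{i<h}\lambda_i$, and assume $\Lambda_K\le1$. Let $Q=n^{1/K}$, let $R\ge2$ be an integer, and draw $\tau$ uniformly from $\{0,\dots,R-1\}$. Define the rates
$$p_0=1,\qquad p_h=Q^{-h}R^{-2\tau}\quad(1\le h<K).$$

The array has $K$ levels of $w=\lceil QR^{2R+1}\rceil$ counters. Level $h$ keeps each distinct item independently with probability $p_h$ and hashes it to an independent uniform counter. Each occurrence of a kept item adds $\lambda_h/p_h$ to that counter. An update therefore touches at most $K$ counters. One can store integer counts and apply the weights at query time.

**LEMMA 3.1.** *For all $\eta,\delta>0$ there is $R=R(K,\eta,\delta)$ with the following property. For every real vector $y$ with at most $n$ nonzero entries, with probability at least $1-\delta$ there are $u_0,\dots,u_{K-1}\ge0$ with sum $\|y\|$ such that*
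$$\|Py\|\ge\sum_h\lambda_hu_h-\eta\|y\|,\qquad \|P|y|\,\|\le\sum_h\Lambda_{h+1}u_h+\eta\|y\|.$$

PROOF. Assume $\|y\|=1$, and put $p_K=0$. Partition the support into
$$G_0=\{i:|y_i|>p_1/R\},\qquad G_h=\{i:p_{h+1}/R<|y_i|\le p_h/R\}\quad(1\le h<K).$$
Let $u_h$ be the mass of $|y|$ on $G_h$. For a set $G$, let $W_h(G)$ be $1/p_h$ times the mass of its items that level $h$ keeps. We make three observations about each level $h$.

*Small entries concentrate.* Let $G$ be $G_h$ or $\bigcup_{j\ge h}G_j$. Given $\tau$, the mean of $W_h(G)$ is the mass of $G$. Its variance is zero for $h=0$, and at most $\sum_{i\in G}y_i^2/p_h\le1/R$ for $h\ge1$.

*Larger entries contribute little.* Let $h\ge1$. Fewer than $1/(Rp_h)$ entries of $|y|$ exceed $Rp_h$, so with probability at least $1-1/R$ none of them is kept. The other entries in $\bigcup_{j<h}G_j$ lie in $(p_h/R,Rp_h]$. These intervals are disjoint for the $R$ values of $\tau$. The expected contribution of such entries to $W_h$ is thus at most $1/R$.

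*Collisions are rare.* We have $p_h|G_h|\le QR^{2R}$. For $h<K-1$ this follows from $|G_h|\le R/p_{h+1}$, and for $h=K-1$ from $|G_h|\le n$. Call a kept item *spoiled* if it shares a counter with a different kept item of $G_h$. Then $\mathbb E\,W_h(\text{spoiled})\le QR^{2R}/w\le1/R$. The contribution of level $h$ to $\|Py\|$ is at least
$$\lambda_h\big(W_h(G_h)-2W_h(\text{spoiled})\big).$$
Indeed, for a counter with exactly one item of $G_h$ this follows from the triangle inequality. Every other counter contributes a nonpositive amount to the displayed expression.

Now take $R$ large and apply the inequalities of Chebyshev and Markov, with a union bound over the levels. With probability at least $1-\delta$, every level $h$ contributes at least $\lambda_h(u_h-\eta)$ to $\|Py\|$ and at most $\lambda_h(\sum_{j\ge h}u_j+\eta)$ to $\|P|y|\,\|$. Sum over $h$. □

**THEOREM 3.2.** *If $s_K<1$, then for every $\delta>0$ one array of width $O(n^{1/K})$ meets the tolerance with failure probability $\delta$. The constant depends only on the tolerance, $K$ and $\delta$.*

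PROOF. For $\gamma>0$, put $\lambda_0=s_1+\gamma$ and $\lambda_h=g(\Lambda_h)+\gamma$ for $h\ge1$. Then $\lambda_h\ge g(\Lambda_h)+\gamma$ for every $h\ge0$. As $\gamma\to0$ we have $\Lambda_K\to s_K$, so we can fix $\gamma$ with $\Lambda_K<1$. Choose $\eta>0$ with $\Lambda_K+\eta\le1$ and $(1+\kappa^*)\eta\le\gamma$.

If $a=b$, then $\hat J=1$. Otherwise let $t=J(a,b)$, so that $\|z\|=\frac t{1-t}\|x\|$. Apply Lemma 3.1 to $z$ and to $x$, each with failure probability $\delta/2$. Let $u_h$ be the numbers obtained for $x$. The lemma and (2) give
$$\|Pz\|\le\|z\|,\qquad\|Px\|\le\|x\|,\qquad \mathrm{ov}(x)\le\tfrac12\sum_h\Lambda_hu_h+\eta\|x\|.$$
Hence
$$\kappa(t)I\le\sum_hu_h\,g(\Lambda_h)+\kappa^*\eta\|x\|\le\sum_h\lambda_hu_h-\eta\|x\|\le\|Px\|.$$
Level 0 keeps every item, so the estimate is defined and
$$I\ge\lambda_0\|z\|\ge\beta\tfrac t{1-t}\|x\|\ge\nu(t)\|Px\|.$$
Both conditions in (4) hold. □

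### 3.2 The CM Version: A Matching Lower Bound

From now on the universe has $n$ items, and $c_i$ denotes the sum of column $i$ of $P$. Scaling $P$ does not change the estimate. We therefore *normalize* every nonzero realization so that $\sum_ic_i=n$.

**LEMMA 3.3.** *Let $P$ be any fixed nonnegative matrix with $l$ rows and column sums $c_i$. Let $\xi$ be a random vector with $\mathbb E\xi_i^2\le q$ for all $i$ and $\mathbb E\xi_i\xi_{i'}\le0$ for $i\ne i'$. Then $\mathbb E\|P\xi\|^2\le lq\sum_ic_i^2$.*

PROOF. Use $\|v\|^2\le l\sum_jv_j^2$, then $\mathbb E(P\xi)_j^2\le q\sum_iP_{ji}^2$, and finally $\sum_jP_{ji}^2\le c_i^2$. □

**LEMMA 3.4.** *Let $t\in(0,1)$ be rational, and let $b=\frac t{1-t}\,n\,e_i$ and $a=b+\mathbf 1$. Then $J(a,b)=t$. If a normalized array reports at least $\mathrm{lo}(t)$ on this pair, then $c_i\ge\nu(t)\frac{1-t}t$.*

PROOF. Here $z=b$ and $x=\mathbf 1$. Thus $I=\frac t{1-t}nc_i$ and $\|Px\|=n$. Apply the second condition in (4). □

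**Rationale:** We test the array with a randomly signed difference on $m$ random items. Very heavy columns are so rare that the test misses them. Light columns cancel in $Px$ and turn half of their mass into false overlap. Only a window of intermediate columns can reveal the difference. Multiplying $m$ by a large multiple of $l$ moves the test to a disjoint window, which must be paid for separately.

**THEOREM 3.5.** *Let $K\ge1$, and suppose that one array of width $l$ meets the tolerance with failure probability $\delta$. Then $l=\Omega(n^{1/K})$ in each of the following cases:*

*(a) $s_{K+1}>1$, and $\delta$ is at most a positive constant depending on the tolerance and $K$;*

*(b) $(K+1)(1-\delta)\,g(0)>1$.*

*The implied constant depends only on the tolerance, $K$ and $\delta$.*

PROOF. Let $\eta\in(0,1)$ be a small constant and put $Q=\lceil l/\eta^3\rceil$. We show that $n\ge Q^K$ is impossible, which gives $l\ge\eta^3n^{1/K}/2$.

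Suppose $n\ge Q^K$. In each realization, rank the columns by decreasing sum. The column of rank $r$ has sum at most $n/r$. For $0\le h\le K$ put $r_h=\eta n/Q^h$. Define
$$M_0=0,\qquad M_{h+1}=\frac1n\sum_{\mathrm{rank}(i)>r_h}c_i,\qquad\mu_h=\mathbb EM_h .$$
All these numbers lie in $[0,1]$.

Fix $0\le h\le K$ and a rational $t\in(0,1)$, and let $m=Q^h$. Let $x$ have independent uniform signs on a uniformly random set of $m$ items, and be zero elsewhere. Take
$$z=\frac t{1-t}\cdot\frac mn\,\mathbf 1,\qquad a=z+x^+,\qquad b=z+x^-.$$
This input is independent of $P$ and has similarity $t$. If $P\ne0$, then $\|Pz\|=\frac t{1-t}m$.

Call a column *heavy* if its rank is at most $r_h$. Call it *light* if $h\ge1$ and its rank exceeds $r_{h-1}$. The remaining columns form the *window*. Let $x_W$ and $x_L$ be the restrictions of $x$ to the window and the light columns, and put
$$V=\frac{\|P|x_W|\,\|}m,\qquad Y=\frac{\|P|x_L|\,\|}m,\qquad N=\frac{\|Px_L\|}m .$$
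Given $P$, the means of $V$ and $Y$ are $M_{h+1}-M_h$ and $M_h$.

A light column has sum at most $n/r_{h-1}=m/(\eta Q)\le\eta^2m/l$. Therefore $\sum_{\text{light}}c_i^2\le\eta^2mn/l$. Apply Lemma 3.3 with $q=m/n$ twice: to $x_L$, and to the centered support indicators with the one-row matrix of light column sums. This gives
$$\mathbb EN\le\eta,\qquad\mathbb E|Y-M_h|\le\eta.\tag{6}$$

Let $\mathcal E$ be the event that the estimate is within tolerance and the support of $x$ contains no heavy column. Its probability is at least $1-\delta-\eta$. On $\mathcal E$ we have $P\ne0$ and $\|Px\|\le m(V+N)$. Also $\mathrm{ov}(x)\ge\mathrm{ov}(x_L)=m(Y-N)/2$. The first condition in (4) now gives, on $\mathcal E$,
$$V\ge\kappa(t)\Big(\frac t{1-t}+\frac{M_h}2\Big)-\frac{\kappa^*}2\big(|Y-M_h|+N\big)-N .$$
The first term on the right lies in $[0,1+\kappa^*/2]$, and $V\ge0$ always. Take expectations using (6), and then take the supremum over $t$. With $C=2+2\kappa^*$ we obtain
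$$\mu_{h+1}\ge\mu_h+g(\mu_h)-C(\delta+\eta).\tag{7}$$

Next apply Lemma 3.4 to a uniformly random item. With probability at least $1-\delta-\eta$, the estimate is within tolerance and the item has rank above $r_0$. Thus $\mu_1\ge(1-\delta-\eta)\beta$. Together with (7) for $h=0$, this gives $\mu_1\ge s_1-C(\delta+\eta)$.

The map $s\mapsto s+g(s)$ is increasing and Lipschitz. Induction on (7) therefore yields
$$1\ge\mu_{K+1}\ge s_{K+1}-C'(\delta+\eta),$$
where $C'$ depends only on $\kappa^*$ and $K$. In case (a) this is false for small $\delta$ and $\eta$.

For (b), use only $\mathrm{ov}(x)\ge0$. Then $V+N\ge\kappa(t)\frac t{1-t}$ on $\mathcal E$, so
$$\mu_{h+1}-\mu_h\ge(1-\delta-\eta)g(0)-\eta.$$
Summing over $0\le h\le K$ contradicts $\mu_{K+1}\le1$ for small $\eta$. □

Thus the optimal width of one array is $\Theta(n^{1/K})$ whenever $s_K<1<s_{K+1}$ and $\delta$ is a sufficiently small constant.

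### 3.3 The CM Version with Several Arrays

The first additive threshold also holds for the minimum over arrays.

**THEOREM 3.6.** *For each $0<\varepsilon<\sqrt5-2$ there are $\delta_0,c>0$ with the following property. Take any number of nonnegative arrays, with any joint distribution and $l$ counters in total. If their minimum has additive error at most $\varepsilon$ with probability at least $1-\delta_0$ on every input, then $l\ge cn$.*

PROOF. Let $\mathrm{lo}(t)=\max\{0,t-\varepsilon\}$. At $t=(1+\varepsilon)/2$,
$$\nu(t)\frac{1-t}t=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2>\frac{2\varepsilon}{1+\varepsilon},$$
where the inequality is equivalent to $\varepsilon^2+4\varepsilon<1$. Choose a nearby rational $t$ and $\eta\in(0,1)$ so that $\beta'=\nu(t)\frac{1-t}t\le1$ satisfies $\beta'-2\eta>2\varepsilon/(1+\varepsilon)$. Put $\delta_0=\eta/4$. Discard zero arrays and normalize the others separately.

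Call an item *good* if its column sum is at least $\beta'$ in every array. If the minimum is at least $\mathrm{lo}(t)$, then so is every estimate. By Lemma 3.4, each item is good with probability at least $1-\delta_0$. Hence, with probability at least $3/4$, at least $(1-\eta)n$ items are good.

Let $x$ be a uniformly random sign vector, and consider the disjoint sets $x^+$ and $x^-$. In each array, shrink the good columns to sum $\beta'$ and zero the others, obtaining $P'$. If that array has width $l'$, Lemma 3.3 gives $\Pr[\|P'x\|>\eta n]\le l'/(\eta^2n)$.

So, with probability at least $3/4-l/(\eta^2n)$, every array has $\mathrm{ov}(x)\ge(\beta'-2\eta)n/2$. In that event both sets are nonempty, and every array reports
$$\frac{\mathrm{ov}(x)}{n-\mathrm{ov}(x)}>\varepsilon,$$
although $J=0$. (If no array remains, the estimate is undefined; this has probability at most $\delta_0$.) Therefore $3/4-l/(\eta^2n)\le2\delta_0\le1/2$, and $l\ge\eta^2n/4$. □

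### 3.4 The Count and Formal Versions

Signed counters can cancel, so these versions need a different argument. We show that a counter which carries weight for five nearly disjoint multisets must misjudge some combination of them, whatever its signed values are.

**LEMMA 3.7.** *For all real $u_1,\dots,u_5$ and $0<\zeta\le1$,*
$$1\le\sum_i\big(1-\varphi(u_i,u_i)\big)+\frac1\zeta\sum_{i<j}\varphi(u_i,u_j)+2\sum_{i<j}\ \sum_{k\notin\{i,j\}}\varphi(u_i+\zeta u_k,\,u_j+\zeta u_k).$$

PROOF. All terms are nonnegative. If some $u_i$ is zero, the first sum is at least 1. Otherwise three of the values have the same sign, with magnitudes $p\le q\le r$. If $q\ge\zeta r$, then $\varphi(q,r)\ge\zeta$. If not, then $\varphi(p+\zeta r,q+\zeta r)\ge1/2$. □

**LEMMA 3.8.** *Suppose $|\mathbb EF(a,b)-J(a,b)|\le\varepsilon$ on every input. Let $y_0,\dots,y_5$ be nonnegative rational vectors, where $y_1,\dots,y_5$ have disjoint supports and equal positive norm, and $\|y_0\|=\theta\|y_1\|$. Put $z_i=y_0+y_i$ and*
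$$\rho=\frac{\|Pz_1\wedge\dots\wedge Pz_5\|}{\sum_{i=1}^5\|Pz_i\|},$$
*with $0/0=0$. If $0<\varepsilon+\theta\le1$, then $\mathbb E\rho\le135\sqrt{\varepsilon+\theta}$.*

PROOF. Fix a rational $\zeta\in(0,1]$ and consider the following inputs:

- the 5 pairs $(z_i,z_i)$, of similarity 1;
- the 10 pairs $(z_i,z_j)$, of similarity at most $\theta$;
- the 30 pairs $(z_i+\zeta z_k,z_j+\zeta z_k)$, of similarity at most $\theta+\zeta$.

When $\rho>0$, the weight of counter $r$ in (3) is, for each of these pairs, at least
$$\omega_r=\frac{\min_i(Pz_i)_r}{\sum_i\|Pz_i\|}.$$
Apply Lemma 3.7 with $u_i=(Sz_i)_r$, multiply by $\omega_r$, and sum over $r$. We get
$$\rho\le\sum\big(1-F(z_i,z_i)\big)+\frac1\zeta\sum F(z_i,z_j)+2\sum F(z_i+\zeta z_k,z_j+\zeta z_k),$$
which also holds when $\rho=0$. Hence
$$\mathbb E\rho\le5\varepsilon+10(\varepsilon+\theta)/\zeta+60(\varepsilon+\theta+\zeta).$$
Let $\zeta$ tend to $\sqrt{\varepsilon+\theta}$. □

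**THEOREM 3.9.** *There is an absolute constant $\varepsilon_*>0$ with the following property. If an average of any number of estimates of the form (3), each of width $l$, has bias at most $\varepsilon_*$ on every input, then $l>n/10^4$.*

PROOF. Choosing one array uniformly at random preserves the expectation, so assume there is only one. Suppose $n\ge10^4l$, and restrict the universe so that $n=10^4l$. Normalize $P$. The input $(\mathbf 1,\mathbf 1)$ shows that $\Pr[P=0]\le\varepsilon_*$. Fix a small rational $\theta>0$, and split the nonzero realizations into two types.

*Type 1: at least half of the columns have sum at most $\theta$.* Take $y_0=\theta\mathbf 1$. Let $y_1,\dots,y_5$ be five distinct random items, each with multiplicity $n$. With probability at least $1/64$, all five columns have sum at most $\theta$. Then $Pz_i\ge\theta P\mathbf 1$ and $\|Pz_i\|\le2\theta n$ for every $i$, so $\rho\ge1/10$. Lemma 3.8 gives
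$$\Pr[\text{type 1}]\le640\cdot135\sqrt{\varepsilon_*+\theta}.$$

*Type 2: more than half of the columns have sum above $\theta$.* Shrink those columns to sum $\theta$ and zero the others, obtaining $P'\le P$. Take $y_0=0$, and let $y_1,\dots,y_5$ be the indicators of a random partition into five equal parts. Lemma 3.3 gives
$$\mathbb E\|P'(y_i-\mathbf 1/5)\|\le\theta\sqrt{ln}=\theta n/100.$$
Since $\|P'\mathbf 1/5\|\ge\theta n/10$ and $\sum_i\|Py_i\|=n$, the mean of $\rho$ given $P$ is at least $\theta/10-5\theta/100=\theta/20$. Lemma 3.8, now with no common part, gives
$$\Pr[\text{type 2}]\le2700\sqrt{\varepsilon_*}/\theta .$$

Choose first $\theta$ and then $\varepsilon_*$ small enough. The three probabilities then sum to less than 1, a contradiction. □

The constant $\varepsilon_*$ from this proof is very small, and we have not optimized it.

The order $n$ is tight for the formal version of [1]. A counter holding a single item is exact, so the error is at most the fraction of $\|a\vee b\|$ carried by colliding items. That fraction has mean at most $n/l$.

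## 4 EVALUATION

We evaluate the recursion (5) analytically for two standard guarantees. Both corollaries concern one CM array with a sufficiently small constant failure probability.

### 4.1 Additive Error

**COROLLARY 4.1.** *There are thresholds $0=\varepsilon_0<\varepsilon_1<\cdots$, tending to 1 and with $\varepsilon_1=\sqrt5-2$, such that the optimal width for a fixed additive error $\varepsilon\in(\varepsilon_{K-1},\varepsilon_K)$ is $\Theta(n^{1/K})$.*

PROOF. Take $\mathrm{lo}(t)=\max\{0,t-\varepsilon\}$ and $\mathrm{hi}(t)=\min\{1,t+\varepsilon\}$, and put $B=\varepsilon/(1+\varepsilon)$. The expression maximized in $g(s)$ is the positive part of
$$1-\frac s2-\frac{B-s/2}{t+\varepsilon}-\frac B{1-t}.$$
Differentiating in $t$ gives
$$g(s)=\begin{cases}1-\dfrac s2-\dfrac{\big(\sqrt{B-s/2}+\sqrt B\big)^2}{1+\varepsilon},&s\le2\varepsilon(1-\varepsilon),\\[2ex]\dfrac{(1-\varepsilon)s}{2\varepsilon},&s\ge2\varepsilon(1-\varepsilon).\end{cases}$$
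The substitution $t\mapsto t+\varepsilon$ shows that $\beta=g(0)$. Thus $s_1=\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^2$.

Each $s_h$ is continuous and strictly decreasing in $\varepsilon$, and tends to 0 as $\varepsilon\to1$. Also $s_{h+1}\ge s_h+s_1$. For each $K\ge1$, the equation $s_{K+1}=1$ therefore has a unique root $\varepsilon_K$, and these roots increase to 1. For $\varepsilon_{K-1}<\varepsilon<\varepsilon_K$ we have $s_K<1<s_{K+1}$, so Theorems 3.2 and 3.5 apply.

Finally, let $\varepsilon=\sqrt5-2$. Then $(1-\varepsilon)^2=2\varepsilon(1+\varepsilon)$, so $s_1=2\varepsilon/(1+\varepsilon)\ge2\varepsilon(1-\varepsilon)$. The second branch gives $s_2=s_1(1+\varepsilon)/(2\varepsilon)=1$. □

The first ranges, with rounded endpoints, are as follows.

| Additive error | $(0,\,0.236)$ | $(0.236,\,0.354)$ | $(0.354,\,0.432)$ |
|---|---|---|---|
| Optimal width | $\Theta(n)$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/3})$ |

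Just above the first threshold, the construction is one ordinary Count-Min level and one level sampled at rate $\Theta(n^{-1/2})$. The ratio of their weights approaches the golden ratio.

### 4.2 Multiplicative Error

**COROLLARY 4.2.** *For a fixed non-integer $\alpha>1$, the optimal width for the guarantee $(1-J)/\alpha\le1-\hat J\le\alpha(1-J)$ is $\Theta(n^{1/\lfloor\alpha\rfloor})$.*

PROOF. Writing $d=1-t$, we have
$$\beta=\sup_{0<d<1}\frac{(1-\alpha d)^+}{\alpha(1-d)}=\frac1\alpha,\qquad g(s)=\sup_{0<d\le1}\frac{1-d+ds/2}{\alpha-d}=\max\Big\{\frac1\alpha,\ \frac s{2(\alpha-1)}\Big\}.$$
Let $K=\lfloor\alpha\rfloor$. Then $s_h=h/\alpha$ for $h\le K$, and $s_{K+1}\ge(K+1)/\alpha$. Hence $s_K<1<s_{K+1}$. □

A large failure probability does not remove the polynomial cost. For every fixed $\delta<1$, Theorem 3.5(b) gives $l=\Omega\big(n^{1/\lfloor\alpha/(1-\delta)\rfloor}\big)$.

## 5 CONCLUSION

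At sufficiently small constant error and failure probability, no choice of linear counters in our model lets the estimators of SimiSketch use $o(n)$ counters in the worst case. At coarser accuracy the CM estimator can be improved polynomially. The first improvement occurs exactly at additive error $\sqrt5-2$, and weighted sampling levels attain every later step for a single array.

We have not determined the optimal width at the thresholds themselves, the later steps for a minimum over many arrays, or the best constant in Theorem 3.9.

## REFERENCES

[1] F. Dong, Y. He, Y. Liang, Z. Liu, Y. Wu, P. Chen, and T. Yang. SimiSketch: Efficiently Estimating Similarity of Streaming Multisets. arXiv, 2024.

[2] E. Anceaume and Y. Busnel. Sketch ⋆-metric: Comparing Data Streams via Sketching. arXiv:1207.6465, 2012.

[3] A. Tripp. fpsketch: GPU-friendly Min-Max Tanimoto Similarity for Count Fingerprints. arXiv:2612.15163, 2026.

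[4] P. Indyk. Stable Distributions, Pseudorandom Generators, Embeddings, and Data Stream Computation. *Journal of the ACM* 53(3), 2006.

[5] E. Verbin and Q. Zhang. Rademacher-Sketch: A Dimensionality-Reducing Embedding for Sum-Product Norms, with an Application to Earth-Mover Distance. ICALP, 2012.

[6] K. L. Clarkson and D. P. Woodruff. Sketching for M-Estimators: A Unified Approach to Robust Regression. SODA, 2015.

[7] A. Munteanu, S. Omlor, and D. P. Woodruff. Oblivious Sketching for Logistic Regression. ICML, 2021.

[8] Y. Li, D. P. Woodruff, and T. Yasuda. Exponentially Improved Dimensionality Reduction for $\ell_1$: Subspace Embeddings and Independence Testing. arXiv:2104.12946, 2021.

[9] R. Wang and D. P. Woodruff. Tight Bounds for $\ell_p$ Oblivious Subspace Embeddings. SODA, 2019. arXiv:1801.04414.
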